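# Stochastic Training of Norm-Bounded Analytic Graph Convolutional Networks at the Optimal 1/N Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Control variates let graph convolutional networks (GCNs) be trained with few sampled neighbors, at an $O(1/\sqrt N)$ rate for the squared gradient after $N$ iterations. However, the later $O(1/N)$ guarantees have costs that grow with the graph. In this paper, we remove this dependence for GCNs with real-analytic activations and losses, finitely many labels, bounded features and sampling weights, and parameters constrained to a ball. For fixed depth and input dimension, our algorithm reaches expected squared stationarity residual $O(1/N)$. It uses $O(N)$ graph accesses and $O(Np)$ real arithmetic operations in expectation, where $p$ is the number of parameters. These counts include all processing of the data, and no constant depends on the size of the graph. A lower bound shows that the rate is optimal. For entire activations and losses, we obtain the same rate up to logarithms with polynomial dependence on the input dimension. For fixed widths, the $O(1/N)$ rate also holds for the exact dropout objective.

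## 1. Introduction

A graph convolutional network (Kipf & Welling, 2017) alternates neighbor averages with nonlinear maps. The prediction at one node can therefore depend on much of the graph. Neighbor sampling (Hamilton et al., 2017) limits the cost, but the nonlinearity makes its gradients biased.

Chen, Zhu & Song (2018) control this bias with historical activations. Their main result, Theorem 2, gives $\mathbb E\|\nabla\mathcal L\|^2=O(1/\sqrt N)$ for any neighbor sample size. This amounts to $O(\epsilon^{-4})$ iterations for an $\epsilon$-stationary point, and it requires passes over all the nodes. Cong et al. (2021) obtain $O(1/N)$ with periodic full-graph snapshots. Even without a graph, generic variance reduction needs order $\epsilon^{-3}$ gradient evaluations when its cost may not depend on the amount of data (Fang et al., 2018; Arjevani et al., 2023).

In this paper, we show that norm-bounded analytic GCNs can be trained with $O(\epsilon^{-2})$ total work, however large the graph is. The algorithm rests on three facts.

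1. The loss has a bounded, exactly unbiased estimator on a random tree, in which each node samples one neighbor on average.
2. Trees with $s$ vertices have probability $e^{-\Omega(s)}$, while their losses span a space of dimension only $e^{o(s)}$. A large sample can thus be compressed without changing its loss.
3. Rare trees contribute little curvature, so their historical gradients can be reused for a long time.

The assumptions are stated in Sec. 2.2, and Table 1 compares the guarantees.

| Method | Setting | Cost of an $\epsilon$-stationary point |
|---|---|---|
| Chen et al. (2018) | GCN | $O(\epsilon^{-4})$ iterations, graph-dependent |
| Cong et al. (2021) | GCN | $O(\epsilon^{-2})$ iterations, with snapshots |
| Jiang et al. (2022) | two levels, $m\times n$ terms | $O(m\epsilon^{-3})$ or $O(m\sqrt n\,\epsilon^{-2})$ samples |
| Şen et al. (2026) | smooth nested expectations | $O(\epsilon^{-4})$ samples |
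| Theorem 1 | analytic GCN, fixed input dimension | $O(p\,\epsilon^{-2})$ operations |
| Theorem 2 | entire GCN, any input dimension | $\tilde O(p^2\epsilon^{-2})$ operations |
| Theorem 3 | lower bound for both classes | $\Omega(\epsilon^{-2})$ graph accesses |

*Table 1. Complexities at fixed depth and norm bounds. The assumptions differ between rows.*

The improvement has a price. Analyticity is stronger than the smoothness assumed by Chen et al. It holds for tanh, sigmoid, softplus, SiLU, GELU, softmax cross-entropy and squared loss, but not for ReLU or ELU. Our constants also grow very quickly with depth and the norm bound, and in Theorem 1 with the input dimension. The results concern complexity, and we make no claim about practical speed.

## 2. Backgrounds

We first fix the model and the cost of training, and then review the related techniques.

### 2.1 Graph Convolutional Networks

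Given a propagation matrix $P$ and features $H^{(0)}=X$, an $L$-layer GCN computes
$$Z^{(l+1)}=PH^{(l)}W^{(l)},\qquad H^{(l+1)}=\sigma(Z^{(l+1)}).$$
We write $x_v,h_v^{(l)},z_v^{(l)}$ for the rows of node $v$. The widths are $d_0=K,d_1,\dots,d_L$, and $W\in\mathbb R^p$ collects all the weights. For labeled nodes $\mathcal V_{\mathcal L}$ and weight decay $\lambda\ge0$, let
$$\mathcal L(W)=\frac1{|\mathcal V_{\mathcal L}|}\sum_{v\in\mathcal V_{\mathcal L}}f(y_v,z_v^{(L)}),\qquad J(W)=\mathcal L(W)+\frac\lambda2\|W\|^2 .$$
Norms are Euclidean, except that Hessians carry the operator norm.

### 2.2 Stochastic Training

Earlier analyses assume that gradients or weights stay bounded. We enforce this by training on $\mathcal W=\{\|W\|\le B\}$, where $B\ge1$. Stationarity is measured by
$$\operatorname{res}(W)=\begin{cases}\|\nabla J(W)\|,&\|W\|<B,\\ \min_{\nu\ge0}\|\nabla J(W)+\nu W\|,&\|W\|=B.\end{cases}$$

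A *graph access* draws a uniform labeled node with its label, reads a feature vector, or samples a neighbor of a given node $u$. The sampler picks $v$ with probability $\rho_{uv}$, which is positive whenever $P_{uv}\ne0$. It returns $v$ and the sampling weight $\alpha=P_{uv}/\rho_{uv}$.

**Assumption A.** (1) The label set $\mathcal Y$ is finite, and $\sigma$ and every $f(y,\cdot)$ are real analytic. (2) We always have $\|x_v\|\le B$ and $|\alpha|\le B$, and $\sqrt{d_l}\,|\sigma(0)|\le B$ for $0<l<L$.

Under uniform sampling, $\alpha=1$ for mean aggregation. For symmetric normalization of an unweighted graph, $\alpha=\sqrt{n(u)/n(v)}$, where $n(\cdot)$ is the degree. The last condition in (2) is empty when $\sigma(0)=0$.

We count exact real arithmetic operations and elementary random draws. The expansion coefficients of $\sigma$ and $f$ in Proposition 1 do not depend on the data and are taken as tabulated. The symbol $C$ denotes constants depending only on $\sigma,f,L,B,\lambda$, where $f$ determines $\mathcal Y$ and $d_L$. Constants $C_K$ may also depend on $K$.

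### 2.3 Variance Reduction

Historical activations (Chen et al., 2018) have been supplemented by historical gradients (Cong et al., 2021) and by historical backward messages (Shi et al., 2023). A GCN loss is also a nested conditional expectation. For such objectives, Şen et al. (2026) construct unbiased multilevel gradients. They also show that $\tilde O(\epsilon^{-2})$ samples approximate the objective uniformly. The remaining difficulty is to optimize in about the time needed to read such a sample once.

Our estimator builds on random-degree product estimators (Cesa-Bianchi et al., 2011). It is also related to the simulation of analytic functions of a coin's bias by Nacu & Peres (2005). Refreshing gradient corrections on different schedules follows Zhou et al. (2018). Braglia et al. (2020) use a hierarchy of datasets for a related purpose.

### 2.4 Data Compression

Reweighting a few samples to preserve finitely many moments is the idea of Carathéodory recombination (Litterer & Lyons, 2012). Wang et al. (2025) use it to compress fixed-dimensional datasets to polylogarithmic size. Gupta et al. (2024) condense graph data by keeping frequent computation trees.

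In high dimension, Karnin & Liberty (2019) obtain small coresets for analytic functions of inner products through discrepancy. Sec. 4.2 uses the self-balancing walk (Alweiss et al., 2021), kernel halving (Dwivedi & Mackey, 2021), the Compress procedure (Shetty et al., 2022), and a tree version of the recursive kernels of Zhang et al. (2016). We prove the forms of these tools that we need.

## 3. Tree Based Algorithm

The algorithm samples trees, compresses them, and descends with historical gradients. The propositions of this section are proven in Appendix A.

### 3.1 Tree Based Estimator

A function that is affine in each argument commutes with expectation over independent arguments. We expand the nonlinearities into such functions. This is possible even where their Taylor series diverge.

**Proposition 1.** *Let $\phi:\mathbb R^k\to\mathbb R$ be real analytic and let $T\ge1$. There are $M<\infty$, $\theta\in(0,1)$ and symmetric functions $\psi_n:(\mathbb R^k)^n\to\mathbb R$, affine in each argument, such that for arguments in $[-T,T]^k$,*
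$$\phi(z)=\sum_{n\ge0}\psi_n(z,\dots,z),\qquad|\psi_n(z_1,\dots,z_n)|\le M\theta^n .$$
*Moreover, $\psi_0=\phi(0)$ and $\psi_n(0,\dots,0)=0$ for $n\ge1$. For fixed $k$, evaluating $\psi_n$ and its gradient takes $\operatorname{poly}(n)$ operations.*

We apply this to $\sigma$ at each layer $0<l<L$, and to the functions $f(y,\cdot)$, with common $M,\theta$, at layer $L$. The radii $T_l$ are chosen in Appendix A.2. Layer and label indices are omitted from $\psi_n$. For each layer, put $\vartheta=\sqrt\theta$ and
$$q_0=\vartheta,\qquad q_n=(1-\vartheta)^2\vartheta^{n-1}\quad(n\ge1).$$
This is a probability distribution with mean one.

Set $\hat h_v^{(0)}=x_v$. To estimate node $u$ at layer $l\ge1$, draw $n\sim q$ and $n$ independent neighbors $(v_j,\alpha_j)$. Estimate their activations by independent recursive calls, and return
$$\hat h_u^{(l)}=\frac{\psi_n(\hat z_1,\dots,\hat z_n)}{q_n},\qquad \hat z_j=\alpha_j\hat h_{v_j}^{(l-1)}W^{(l-1)}.\tag{1}$$
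At hidden layers, $\psi_n$ acts coordinatewise.

Starting at layer $L$ from a uniform labeled node produces a tree $\xi$, whose distribution does not depend on $W$. We denote its scalar output by $F(W;\xi)$. Its *size* is its number of vertices, and $\pi_s$ is the probability of size $s$.

**Proposition 2.** *Under Assumption A, there are $\beta,a>0$, depending only on $\sigma,f,L,B$, such that on $\mathcal W$,*
$$\mathbb EF=\mathcal L,\qquad\mathbb E\nabla F=\nabla\mathcal L,\qquad |F|,\ \|\nabla F\|,\ \|\nabla^2F\|\le\beta .$$
*The expected size is $L+1$, and $\pi_s\le Ce^{-as}$.*

### 3.2 Rank Analysis

Expanding a tree in its leaf features may give exponentially many terms. However, (1) is symmetric in the children of every vertex, so most of these terms can be merged.

**Proposition 3.** *There are integers $r_s=e^{o(s)}$, depending only on $K,L,|\mathcal Y|$, and maps $\Theta_s:\mathcal W\to\mathbb R^{r_s}$ such that every tree of size $s$ satisfies*
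$$F(W;\xi)=\langle\Theta_s(W),\Phi(\xi)\rangle .$$
*The vector $\Phi(\xi)$ does not depend on $W$ and is computable in $\operatorname{poly}(s,r_s)$ operations.*

The algorithm never computes $\Theta_s$. By Propositions 2 and 3, for each fixed exponent $t$,
$$\sum_s\sqrt{\pi_s}\,(s\,r_s)^t\le C_K.\tag{2}$$

Draw $N$ independent trees. Let $\hat\pi_s$ be the fraction of size $s$, and put
$$G_s(W)=\frac1N\sum_{i:\ \operatorname{size}(\xi_i)=s}F(W;\xi_i).$$
We process the trees of size $s$ in turn, each with initial coefficient $1/N$. If $\Phi(\xi)$ is a linear combination of the vectors already kept, we transfer its coefficient to those trees according to that combination. Otherwise we keep $\xi$.

This represents $G_s$ **exactly, for all $W$**, by at most $r_s$ trees. Since the function is unchanged, its gradient is $\beta\hat\pi_s$-Lipschitz whatever the signs of the new coefficients.

### 3.3 Historical Gradients

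Consider a finite sum $\hat J=\sum_jG_j$. We refresh the gradient of $G_j$ every $\tau_j$ iterations and use its history in between. From any $W_0\in\mathcal W$, the updates are
$$g_i=\sum_j\nabla G_j\big(W_{\tau_j\lfloor i/\tau_j\rfloor}\big),\qquad W_{i+1}=\Pi_{\mathcal W}(W_i-\gamma g_i),\tag{3}$$
where $\Pi_{\mathcal W}$ is the projection. Let $\widehat{\operatorname{res}}$ be the residual of $\hat J$.

**Proposition 4.** *Suppose that $\nabla G_j$ is $\beta_j$-Lipschitz on $\mathcal W$, that $\Lambda\ge\sum_j\beta_j\tau_j$, and that $\gamma=1/(2\Lambda)$. Put $\Delta=\hat J(W_0)-\min_{\mathcal W}\hat J$. Then $\hat J(W_i)\le\hat J(W_0)$ for all $i$, and*
$$\sum_{i=1}^N\widehat{\operatorname{res}}(W_i)^2\le9\Lambda\Delta,\qquad\sum_{i=0}^{N-1}\|g_i-\nabla\hat J(W_i)\|^2\le\Lambda\Delta .$$

### 3.4 Implementation Details and Time Complexity

> **Stochastic GCN with Compressed Trees**
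> 1. Sample $N$ trees and group them by size.
> 2. Compress each nonempty group as in Sec. 3.2.
> 3. Give $G_s$ the period $\tau_s=\lceil\hat\pi_s^{-1/2}\rceil$, and give the weight decay term period one.
> 4. Run $N$ iterations of (3), with $\gamma=1/(2\Lambda)$ and $\Lambda=\lambda+2\beta\sum_s\sqrt{\hat\pi_s}$.
> 5. Return $W_R$, with $R$ uniform on $\{1,\dots,N\}$.

Step 1 uses one access per vertex and one feature read per layer-0 vertex. This is $(L+2)N$ accesses in expectation, and the graph is not used again. By (2), Step 2 has expected cost $N\sum_s\pi_s\operatorname{poly}(s,r_s)\le C_KN$.

In Step 4, a nonempty group is refreshed at most $N\sqrt{\hat\pi_s}+1\le2N\sqrt{\hat\pi_s}$ times. Each refresh costs $p\,r_s\operatorname{poly}(s)$ by backpropagation, including the update of the running sum $g_i$. Since $\mathbb E\sqrt{\hat\pi_s}\le\sqrt{\pi_s}$, (2) bounds the expected total cost by $C_KNp$.

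## 4. Theoretical Results

We present two convergence theorems and a lower bound. The upper bounds control
$$\mathcal E_N=\mathbb E\Big[\operatorname{res}(W_R)^2+\|g_{R-1}-\nabla J(W_{R-1})\|^2+\big(J(W_R)-J(W_0)\big)_+^2\Big].$$
The second term says that the updates track the full-graph gradient. The third says that the output is essentially no worse than the initialization. This matters because a network can have useless stationary points, such as $W=0$.

### 4.1 Convergence Guarantee

**Theorem 1.** *Under Assumption A, for every graph, every $W_0\in\mathcal W$ and every $N\ge1$, the algorithm of Sec. 3.4 satisfies*
$$\mathcal E_N\le \frac{C_K}{N}.$$
*In expectation, it uses $(L+2)N$ graph accesses and at most $C_KNp$ operations. Given $B$, the constant depends neither on the graph nor on the hidden widths.*

In particular, the guarantee applies when $N$ is far smaller than one epoch. The proof is in Appendix B. In brief, (2) makes the sampled gradient uniformly accurate to $O(N^{-1/2})$, and it also keeps $\mathbb E\Lambda$ bounded.

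With weight decay, the bound holds for the ordinary gradient.

**Corollary 1.** *If in addition $f\ge0$ and $\lambda B^2/2\ge J(W_0)+1$, then $\mathbb E\|\nabla J(W_R)\|^2\le C_K/N$.*

### 4.2 High-Dimensional Features

The constant $C_K$ grows rapidly with $K$. We can avoid this when the nonlinearities are *entire*, meaning that their Taylor series converge everywhere. GELU with squared loss is an example.

We replace exact compression by balanced halving. From $N=4^k$ trees, it produces nested lists $S_0\subset\dots\subset S_k$ with $|S_j|=2^j$. Let $\mathcal L_j$ be the mean of $F$ over $S_j$. We run (3) on the weight decay term, with period one, and on
$$G_0=\mathcal L_0,\qquad G_j=\mathcal L_j-\mathcal L_{j-1},\qquad\tau_j=2^j.\tag{4}$$
Each list thus serves as a control variate for the next.

**Theorem 2.** *Suppose that Assumption A holds and that $\sigma$ and all $f(y,\cdot)$ are entire. For $N=4^k\ge4$ and any $W_0\in\mathcal W$, the algorithm specified in Appendix C satisfies*
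$$\mathcal E_N\le\frac{Cp\log^3N}{N}.$$
*In expectation, it uses $(L+2)N$ graph accesses and at most $CNp\log^CN$ operations. Given $B$, the constant does not depend on the graph, the hidden widths or $K$.*

The key point is that $\nabla G_j$ is $\tilde O(\sqrt p\,2^{-j})$-Lipschitz with high probability, whereas independent subsampling gives the scale $2^{-j/2}$. The faster decay offsets the cost $2^j$ of a refresh.

### 4.3 Lower Bound

**Theorem 3.** *Fix $L\ge1$, $B\ge2$ and $\lambda\ge0$. Let all widths be one, $\sigma(z)=2+\sin z$, and $f(y,z)=(z-y)^2/2$ with $y=\pm1$. Suppose that an algorithm outputs $W\in\mathcal W$ after at most $N\ge1$ expected accesses on every instance satisfying Assumption A. Then on some such instance,*
$$\mathbb E\operatorname{res}(W)^2\ge\frac1{8192N}.$$

Hence the dependence on $N$ is optimal in Theorem 1, and optimal up to logarithms in Theorem 2. The proof, a standard two-point testing argument, is in Appendix D.

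## 5. Handling Dropout

Dropout (Srivastava et al., 2014) multiplies either $H^{(l)}$ or $PH^{(l)}$ entrywise by independent Bernoulli masks. The objective becomes the expected loss over the masks. Chen et al. (2018) design an estimator to match two moments of uncorrelated activations, but their convergence theorem does not cover it.

Trees can reproduce the dropout objective exactly. We draw the mask of a layer–node pair when a tree first needs it, and reuse it at every occurrence of that pair in the tree. Different trees use independent masks. In (1), we set
$$\hat z_j=\alpha_j\big(m_j\circ\hat h_{v_j}^{(l-1)}\big)W^{(l-1)} .$$
Here $m_j$ is the mask of $v_j$ if dropout precedes averaging, and the mask of $u$ otherwise.

**Theorem 4.** *Under Assumption A and for either placement of dropout, Theorem 1 holds with $\mathcal L$ replaced by the expected dropout loss, except that the constant may also depend on the hidden widths.*

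No assumption on correlations is needed. The proof is in Appendix E.

## 6. Conclusions

For norm-bounded analytic GCNs of fixed depth and input dimension, an $\epsilon$-stationary point costs $O(p\,\epsilon^{-2})$ operations on a graph of any size. The dependence on $\epsilon$ is optimal, and one sampled neighbor per node suffices on average. We leave open whether this rate is possible with only Lipschitz derivatives, and whether Theorem 2 extends to non-entire functions such as tanh and cross-entropy.

## Appendix A. Proofs of the Propositions

### A.1 Proof of Proposition 1

Choose $\delta>0$ so that $\phi$ extends holomorphically to a neighborhood of $Q^k$, where $Q=\{w\in\mathbb C:|\Re w|\le2T,\ |\Im w|\le\delta\}$. Put $\kappa=T^2/\delta$. Assign the center $c=0$ to the vertical sides of $Q$, $c=-\mathrm i\kappa$ to the top side, and $c=\mathrm i\kappa$ to the bottom side. Define
$$\varrho_c=\sqrt{T^2+|c|^2},\qquad\ell_c(t)=(t-c)/\varrho_c .$$
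Then $|\ell_c|\le1$ on $[-T,T]$.

On the vertical sides, $\varrho_c/|w-c|\le1/2$. On the other two sides, $|w-c|^2\ge(\kappa+\delta)^2\ge\kappa^2+2T^2$. Thus $\varrho_c/|w-c|\le\theta_0$ on all of $\partial Q$ for some $\theta_0<1$, and
$$\frac1{w-t}=\sum_{n\ge0}\frac{\varrho_c^n}{(w-c)^{n+1}}\,\ell_c(t)^n$$
converges uniformly. Substituting into Cauchy's formula in each coordinate gives
$$\phi(t)=\sum_{\mathbf c\in\{0,\pm\mathrm i\kappa\}^k}\ \sum_{\mathbf n\in\mathbb N_0^k}a_{\mathbf c,\mathbf n}\prod_{i=1}^k\ell_{c_i}(t_i)^{n_i},\qquad|a_{\mathbf c,\mathbf n}|\le M_0\theta_0^{|\mathbf n|}.$$

For $|\mathbf n|=n$, let $A_{\mathbf c,\mathbf n}(z_1,\dots,z_n)$ be the average of $\prod_j\ell_{c_{\iota(j)}}(z_{j,\iota(j)})$ over all maps $\iota:\{1,\dots,n\}\to\{1,\dots,k\}$ that take each value $i$ exactly $n_i$ times. It is symmetric, affine in each $z_j$, and at most one in modulus on the cube. Put
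$$\tilde\psi_n=\Re\sum_{\mathbf c,\,|\mathbf n|=n}a_{\mathbf c,\mathbf n}A_{\mathbf c,\mathbf n}.$$
The diagonal values of these functions sum to $\phi$, and $|\tilde\psi_n|\le3^k(n+1)^kM_0\theta_0^n$. Now take $\psi_0=\phi(0)$, $\psi_n=\tilde\psi_n-\tilde\psi_n(0,\dots,0)$ for $n\ge1$, and any $\theta\in(\theta_0,1)$.

Finally, $A_{\mathbf c,\mathbf n}$ is the coefficient of $u^{\mathbf n}$ in $\prod_j\sum_iu_i\ell_{c_i}(z_{j,i})$, divided by a multinomial coefficient. Multiplying out takes $\operatorname{poly}(n)$ operations for fixed $k$, and so does reverse-mode differentiation. ∎

### A.2 Proof of Proposition 2

**Bounds.** Dots denote derivatives in a unit direction $U$ of weight space. We construct constants $\Gamma_l\ge1$ that bound the norms of $\hat h^{(l)}$ and of its first two directional derivatives. Start with $\Gamma_0=B$, and set $T_l=3B^2\Gamma_{l-1}$. For $z=\alpha hW$,
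$$\dot z=\alpha(\dot hW+hU),\qquad\ddot z=\alpha(\ddot hW+2\dot hU).$$
Hence $\hat z_j$ and its first two derivatives have norm at most $T_l$. Apply Proposition 1 with this radius.

Since $\psi_n$ is affine in each scalar variable, a partial derivative is a difference of two values on the cube divided by $2T_l$. All first and second partial derivatives are therefore at most $M\theta^n$ in absolute value.

Consider a hidden layer and $n\ge1$. We use the chain rule, $\psi_n(0,\dots,0)=0$, and $\|u\circ v\|\le\|u\|\|v\|$. They bound the norms of $\hat h^{(l)}$ and its first two derivatives by
$$M\theta^n\big(nT_l+n^2T_l^2\big)/q_n .$$
This is bounded in $n$, because $\theta^n/q_n=O(\vartheta^n)$. For $n=0$, the output is a constant of norm at most $B/q_0$. These bounds define $\Gamma_l$.

At the root, the same bound holds for $n\ge1$ with an extra factor $d_L$, and $n=0$ contributes $\max_y|f(y,0)|/q_0$. Take $\beta=\Gamma_L$.

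**Unbiasedness.** Assume that layer $l-1$ is unbiased. Given $n$, the $\hat z_j$ are independent with mean $z_u^{(l)}$, which therefore lies in the cube. Hence
$$\mathbb E\hat h_u^{(l)}=\sum_n\psi_n\big(z_u^{(l)},\dots,z_u^{(l)}\big).$$
This is the exact activation, or the exact node loss at the root. The derivative bounds justify differentiating under the expectation.

**Size.** Each of the $L+1$ levels has one vertex in expectation. The generating functions of the sizes satisfy $m_0(t)=t$ and $m_l(t)=t\,Q_l(m_{l-1}(t))$, where $Q_l$ is the generating function of $q$ at layer $l$. Each $Q_l$ is finite and continuous near $1$, with $Q_l(1)=1$. Thus $m_L(e^a)<\infty$ for some $a>0$, which gives the tail bound. ∎

### A.3 Proof of Proposition 3

Let $\mathcal B_0=\{1,\dots,K\}$, with each element of size one. Let $\mathcal B_l$ be the set of monomials, including $1$, in commuting variables $t_*$ and $t_b$ for $b\in\mathcal B_{l-1}$. The variable $t_*$ has size one, and $t_b$ has the size of $b$. The size of a monomial is one plus the total size of its factors.

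**Representation.** At layer zero, put $\Phi(\xi)=x_v$. For a tree with subtrees $\xi_1,\dots,\xi_n$, let $\Phi(\xi)$ be the coefficient vector of
$$\prod_{j=1}^n\Big(t_*+\alpha_j\sum_b\Phi_b(\xi_j)\,t_b\Big).\tag{5}$$
By induction, its nonzero coordinates have size at most the size of $\xi$.

We claim that the output of $\xi$ is $\sum_b\Phi_b(\xi)\Theta_b(W)$, with $\Theta_b$ independent of $\xi$. This is clear at layer zero. The map $\psi_n/q_n$ extends uniquely to a symmetric multilinear map of the vectors $(1,\hat z_j)$. By induction,
$$(1,\hat z_j)=(1,0)+\alpha_j\sum_b\Phi_b(\xi_j)\big(0,\Theta_b(W)W^{(l-1)}\big).$$
Expand by multilinearity. By symmetry, the value of the multilinear map in each term depends only on the corresponding monomial of (5), whose degree also determines $n$. This proves the claim. At the root, we use a separate copy of the coordinates for each label.

**Counting.** We use the classical product formula for multisets. For $0<x<1$, let $\Xi_l(x)=\sum_{b\in\mathcal B_l}x^{\operatorname{size}(b)}$. Then $\Xi_0(x)=Kx$, and $-\log(1-y)\le y/(1-y)$ gives
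$$\Xi_l(x)=\frac x{1-x}\prod_{b\in\mathcal B_{l-1}}\frac1{1-x^{\operatorname{size}(b)}}\le\frac1{1-x}\exp\frac{\Xi_{l-1}(x)}{1-x}<\infty .$$
Let $r_s$ be $|\mathcal Y|$ times the total number of elements of size at most $s$ in $\mathcal B_0,\dots,\mathcal B_L$. Then $r_s\le|\mathcal Y|\,x^{-s}\sum_l\Xi_l(x)$ for every $x<1$, so $r_s=e^{o(s)}$.

Every partial product in (5) has at most $r_s$ monomials, which gives the running time. ∎

### A.4 Proof of Proposition 4

Put $b=\sum_j\beta_j$, $\delta_i=\|W_{i+1}-W_i\|$ and $e_i=\|g_i-\nabla\hat J(W_i)\|$, with $\delta_i=0$ for $i<0$. Then $e_i\le\sum_j\beta_j\sum_{m=1}^{\tau_j-1}\delta_{i-m}$. By Minkowski's inequality, for every $t$,
$$\Big(\sum_{i<t}e_i^2\Big)^{1/2}\le(\Lambda-b)\Big(\sum_{i<t}\delta_i^2\Big)^{1/2}.\tag{6}$$
The projection gives $\langle g_i,W_{i+1}-W_i\rangle\le-2\Lambda\delta_i^2$. By smoothness,
$$\hat J(W_{i+1})\le\hat J(W_i)-(2\Lambda-b/2)\delta_i^2+e_i\delta_i .$$
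Summing and using Cauchy–Schwarz with (6) yields $\hat J(W_t)\le\hat J(W_0)-\Lambda\sum_{i<t}\delta_i^2$. Hence $\sum_i\delta_i^2\le\Delta/\Lambda$ and $\sum_ie_i^2\le\Lambda\Delta$.

The vector $(W_i-W_{i+1})/\gamma-g_i$ is a nonnegative multiple of $W_{i+1}$, and it vanishes if $W_{i+1}$ is interior. Therefore
$$\widehat{\operatorname{res}}(W_{i+1})\le(2\Lambda+b)\delta_i+e_i.$$
By (6), the sum of the squared residuals is at most $9\Lambda^2\sum_i\delta_i^2\le9\Lambda\Delta$. ∎

## Appendix B. Proof of Theorem 1

Let $\hat{\mathcal L}$ be any average of tree losses, let $\hat J=\hat{\mathcal L}+\frac\lambda2\|W\|^2$, and put
$$\operatorname{err}=\sup_{\mathcal W}\max\big\{|\hat{\mathcal L}-\mathcal L|,\ \|\nabla\hat{\mathcal L}-\nabla\mathcal L\|\big\}.$$
Then $\Delta\le2\beta+\lambda B^2/2$. Replacing $\hat J$ by $J$ changes a residual or a gradient by at most $\operatorname{err}$, and a difference of values by at most $2\operatorname{err}$. Whenever Proposition 4 applies, the average over $R$ of the expression inside $\mathcal E_N$ is thus at most
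$$20\Lambda\Delta/N+8\operatorname{err}^2.\tag{7}$$

Take $\hat{\mathcal L}=\sum_sG_s$. Proposition 4 applies because $\hat\pi_s\tau_s\le2\sqrt{\hat\pi_s}$. Moreover, $\mathbb E\Lambda\le\lambda+2\beta\sum_s\sqrt{\pi_s}\le C$. It remains to bound $\operatorname{err}$.

Let $\mathbf 1_s$ be the indicator of size $s$, and let $\hat{\mathbb E}$ be the empirical mean over the $N$ trees. The coordinates of $\Phi\mathbf 1_s$ span a subspace of dimension at most $r_s$ in $L^2$ of the tree distribution. Choose an orthonormal basis $(\varphi_m)$ of this subspace, and put
$$Y_s^2=\sum_m\big((\hat{\mathbb E}-\mathbb E)\varphi_m\big)^2,\qquad\text{so that}\quad\mathbb EY_s^2\le r_s/N .$$

Let $\varphi$ be $F(W;\cdot)$, or $\langle U,\nabla F(W;\cdot)\rangle$ for a unit vector $U$. By Proposition 3, $\varphi\mathbf 1_s$ lies in the subspace, the derivative being a limit of difference quotients. Its norm is at most $\beta\sqrt{\pi_s}$. Cauchy–Schwarz gives
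$$|(\hat{\mathbb E}-\mathbb E)\varphi\mathbf 1_s|\le\beta\sqrt{\pi_s}\,Y_s$$
for all $W$ and $U$ simultaneously. Summing over $s$ and using Minkowski's inequality and (2),
$$\big(\mathbb E\operatorname{err}^2\big)^{1/2}\le\beta\sum_s\sqrt{\pi_sr_s/N}\le C_K/\sqrt N .$$
Now (7) proves the rate. The costs were bounded in Sec. 3.4. ∎

**Proof of Corollary 1.** If $\|W_R\|=B$, then $J(W_R)\ge J(W_0)+1$. This event has probability at most $\mathcal E_N$, and on it $\|\nabla J(W_R)\|\le\beta+\lambda B$. Off this event, the gradient norm equals the residual. ∎

## Appendix C. Proof of Theorem 2

### C.1 A dimension-free representation

For entire $\phi$, take $\psi_n=D^n\phi(0)/n!$. Let $A_n$ be the sum of the absolute Taylor coefficients of degree $n$. Then $A_n^{1/n}\to0$, so this choice satisfies Proposition 1 with $\theta=1/4$. It is evaluated as in Appendix A.1. Thus $q_n=2^{-n-1}$.

Define Hilbert spaces $\mathcal H_0=\mathbb R^K$ and $\mathcal H_l=\bigoplus_{n\ge0}\mathcal H_{l-1}^{\otimes n}$. Put $\Psi(\xi)=x_v/B$ at layer zero, and
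$$\Psi(\xi)=\bigotimes_{j=1}^n\frac{\alpha_j}B\Psi(\xi_j)$$
at higher layers. At the root, use one copy of $\mathcal H_L$ for each label. Then $\|\Psi\|\le1$. Inner products of trees of size at most $s$ are computed recursively in $O(Ks)$ operations.

We show that $F(W;\xi)=\langle\Theta(W),\Psi(\xi)\rangle$ with $\|\Theta(W)\|\le C$, even for complex $W$ with $\|W\|\le2B$. Here the pairing is extended bilinearly.

Suppose that coordinate $m$ at layer $l-1$ is represented by $\Theta_m$, and that $\|\sum_mw_m\Theta_m\|\le D\|w\|$ for all $w$. At layer zero this holds with $D=B$. Put $\zeta_i=B\sum_mW^{(l-1)}_{mi}\Theta_m$ and $\varrho=2B^2D$. Then
$$\hat z_{j,i}=\big\langle\zeta_i,(\alpha_j/B)\Psi(\xi_j)\big\rangle,\qquad\sum_i\|\zeta_i\|^2\le\varrho^2 .$$
If $\sigma(t)=\sum_na_nt^n$, coordinate $i$ of the next hidden layer is represented by $\Theta_i'=\bigoplus_n(a_n/q_n)\zeta_i^{\otimes n}$. We have
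$$\sum_i\|\Theta_i'\|^2\le4B^2+\sum_{n\ge1}(a_n/q_n)^2\varrho^{2n}\le C,$$
and Cauchy–Schwarz continues the induction.

At the root, with $e_i$ the coordinate vectors, the $n$-th component is
$$q_n^{-1}\sum_{i_1,\dots,i_n}\psi_n(e_{i_1},\dots,e_{i_n})\,\zeta_{i_1}\otimes\dots\otimes\zeta_{i_n}.$$
Its norm is at most $A_n\varrho^n/q_n$, which is summable.

All these series converge uniformly, so $\Theta$ is bounded and holomorphic on the open complex ball of radius $2B$. By Cauchy's estimates, its derivatives of order at most three have operator norm at most $C$ on $\mathcal W$.

### C.2 Halving

Call a random vector $w$ *$\varsigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,w\rangle}\le e^{\varsigma\|u\|^2/2}$ for all $u$. Put $c=8\log N$.

Given $2m$ trees, let $v_i=(\Psi(\xi_{2i-1})-\Psi(\xi_{2i}))/2$ and $w_0=0$. For $i=1,\dots,m$, do the following.

1. Compute $\mu_i=-\langle w_{i-1},v_i\rangle/c$.
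2. If $|\mu_i|\le1$, draw $\eta_i\in\{\pm1\}$ with mean $\mu_i$. Otherwise set $\eta_i=\mu_i$ and record a *failure*.
3. Set $w_i=w_{i-1}+\eta_iv_i$. Keep $\xi_{2i-1}$ if $\eta_i>0$, and keep $\xi_{2i}$ otherwise.

This needs $O(m^2)$ inner products of trees. Without failures, the mean of $\Psi$ changes by $w_m/m$.

Conditionally on the input, every $w_i$ is $c$-sub-Gaussian. To see this, put $u'=u-\langle u,v_i\rangle v_i/c$, so that
$$\langle u,w_i\rangle=\langle u',w_{i-1}\rangle+(\eta_i-\mu_i)\langle u,v_i\rangle .$$
Hoeffding's lemma and induction bound the logarithm of the moment generating function by
$$\tfrac12\big(c\|u'\|^2+\langle u,v_i\rangle^2\big)\le\tfrac c2\|u\|^2,$$
where we used $\|v_i\|\le1\le c$. Consequently each step fails with probability at most $2e^{-c/2}=2N^{-4}$.

### C.3 The nested lists

Start with the $N=4^k$ sampled trees as singleton lists. In round $j=1,\dots,k$, concatenate the lists in groups of four and halve each result. This leaves $4^{k-j}$ lists of length $2^j$. Call the final list $S_k$, and obtain each $S_{j-1}$ by halving $S_j$.

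Every halving step discards one tree, so there are fewer than $N$ steps. The probability of any failure is at most $2N^{-3}$.

The initial sampling error of the mean of $\Psi$ is $(1/N)$-sub-Gaussian by Hoeffding's lemma. Without failures, round $j$ adds the average of $4^{k-j}$ conditionally independent vectors $w_{2^j}/2^j$. Given the earlier rounds, that average is $(c/N)$-sub-Gaussian. Write $\bar\Psi_j$ for the mean over $S_j$. Outside the failure event:

- $\bar\Psi_k-\mathbb E\Psi$ coincides with a $((kc+1)/N)$-sub-Gaussian vector;
- $\bar\Psi_j-\bar\Psi_{j-1}$ coincides with a $(c\,4^{1-j})$-sub-Gaussian vector.

Let $\omega$ be one of these $k+1$ differences and $\varsigma$ its parameter. Note that $\|\omega\|\le2$. Take $(1/N)$-nets, each of size at most $(3BN)^p$, for $W\in\mathcal W$ and for unit directions $U$. Apply the sub-Gaussian tail bound at all net points, and extend between them using the derivative bounds of Appendix C.1. Outside the failure event and a further event of probability at most $N^{-2}$,
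$$\max_{t=0,1,2}\ \sup_{W,U}\big|\langle\partial_U^t\Theta(W),\omega\rangle\big|\le C\big(\sqrt{\varsigma p\log N}+1/N\big).$$

Take $\hat{\mathcal L}=\mathcal L_k$. With probability at least $1-(k+2)N^{-2}$, it follows that
$$\operatorname{err}^2\le\frac{Cp\log^3N}N,\qquad\sup_{\mathcal W}\|\nabla^2G_j\|\le C\,2^{-j}\sqrt p\,\log N\quad(0\le j\le k).$$
The case $j=0$ uses Proposition 2.

### C.4 Convergence and cost

Run $N$ iterations of (3) on (4), with $\gamma=1/(2\Lambda)$ and $\Lambda=C\sqrt p\log^2N$ for a sufficiently large $C$. Return $W_R$ for uniform $R$.

On the event above, Proposition 4 applies, and (7) is at most $Cp\log^3N/N$. Off that event, $J$ and $\nabla J$ are still bounded by $C$, and $\|g_i\|\le C(k+1)$. This contributes at most $C\log^3N/N^2$ to $\mathcal E_N$.

Each round of halving uses $O(N)$ inner products, and so does the final chain of halvings. The term $G_j$ needs $O(2^j)$ tree gradients and is refreshed $N/2^j$ times. If $s_{\max}$ is the largest sampled size, the total cost is $O(Npk)\operatorname{poly}(s_{\max})$. The exponential tail in Proposition 2 gives $\mathbb Es_{\max}^t=O(\log^tN)$ for fixed $t$. The graph accesses are those of Step 1 in Sec. 3.4. ∎

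## Appendix D. Proof of Theorem 3

Take $P=I$ and $V=2^{15}N$ labeled nodes, all with feature $1$. Put $\delta=(512N)^{-1/2}$. Draw a uniform sign $\chi$, and then independent labels with mean $\chi\delta$. Let $\mu$ be their empirical mean. By Chebyshev's inequality,
$$\Pr(\chi\mu<\delta/2)\le\frac4{V\delta^2}=\frac1{16}.$$

Let $w=W^{(L-1)}$. All nodes have the same input $h\ge1$ to the last layer. For $\nu\ge0$, the last coordinate of $\nabla J+\nu W$ is $(h^2+\lambda+\nu)w-h\mu$. Hence $w\mu\le0$ implies $\operatorname{res}(W)\ge|\mu|$.

An access reveals at most one label. Truncate the algorithm after $16N$ accesses, which affects it with probability at most $1/16$ by Markov's inequality. Each newly revealed label contributes Kullback–Leibler divergence $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ between the two values of $\chi$. By Pinsker's inequality, the two laws of the truncated transcript have total variation distance at most $\sqrt{32N\delta^2}=1/4$.

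Every guess of $\chi$ from this transcript therefore errs with probability at least $3/8$. So the original output satisfies $\Pr(\chi w\le0)\ge5/16$. With probability at least $1/4$, both $\chi w\le0$ and $\chi\mu\ge\delta/2$ hold. Thus
$$\mathbb E\operatorname{res}(W)^2\ge\frac{\delta^2}{16}=\frac1{8192N}.$$
Some fixed labeling attains this bound. ∎

## Appendix E. Proof of Theorem 4

Drawing masks on demand is equivalent to drawing all the masks before each tree. Conditionally on them, the induction of Appendix A.2 shows that $F$ is unbiased for the masked network's loss. Averaging over the masks gives the expected dropout loss. Masks do not increase norms and do not affect tree sizes, so Proposition 2 still holds.

In Appendix A.3, replace $t_b$ by variables $t_{m,b}$ of the same size, one for each $m\in\{0,1\}^{d_{l-1}}$. The $j$-th factor of (5) uses $t_{m_j,b}$, and this variable corresponds to the vector $\big(0,(m_j\circ\Theta_b)W^{(l-1)}\big)$. The representation argument is otherwise unchanged.

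In the counting bound, $\Xi_{l-1}$ becomes $2^{d_{l-1}}\Xi_{l-1}$, which is still finite on $(0,1)$. Thus Proposition 3 and (2) hold with constants depending on the widths. Drawing and looking up the masks costs $O(s^2+sp)$ per tree and needs no graph access. Sec. 3.4 and Appendix B now apply as written. ∎
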